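# NECESSARY AND SUFFICIENT CONDITIONS FOR BOUNDEDNESS AND TIGHTNESS OF MARTINGALES WITH JUMPS OF GIVEN MEAN INTENSITY

Claude

*Autonomous unpublished manuscript*

We study countable families of stochastic integrals with respect to compensated random measures, with possibly infinitely many jumps, when only the mean of the compensator is controlled. The largest possible expected supremum is determined, within a factor of 8, by a convexity functional of the index class. When predictable weights are allowed, all such families are sample bounded if and only if the absolutely convex hull of the class carries a bounded function that is strongly convex for a supremum norm with square-integrable weight. They are tight if and only if this function can be chosen uniformly continuous. For the martingale part of the empirical process of stationary ergodic data with a given marginal law, we obtain the order of the largest expected maximum at every sample size. We also find the critical growth of bracketing numbers in the absence of Nishiyama's quadratic modulus.

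**1. Introduction.** Let $\mu$ be an integer-valued random measure on $\mathbb R_+\times E$, where $E$ is a Blackwell space. Let $\nu$ be its predictable compensator and $\tau$ a finite stopping time. Given a countable class $\Psi$ of functions on a measurable space $\mathcal Z$, consider

$$X^\psi_t=(K\psi(Z))*(\mu-\nu)_t,\qquad t\le\tau,\ \psi\in\Psi,$$

where $K$ and $Z$ are predictable functions with values in $\mathbb R$ and $\mathcal Z$. Every countable family $\{W^\psi\}$ of integrands has this form: take $K=1$, $Z=(W^\psi)_\psi$ and the coordinate functions on $\mathbb R^\Psi$.

Nishiyama [10, 11] proved a maximal inequality, a criterion for sample boundedness and a tightness criterion for such processes. Besides an entropy condition, he assumes a bound on the *quadratic modulus*, a supremum of infinitely many normalized integrals with respect to $\nu$. For deterministic $\nu$ this is the usual bracketing condition. For random $\nu$ it restricts the paths of the compensator. Often one knows only the *mean intensity*

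$$m(g)=E[(K^2g(Z))*\nu_\tau],\qquad g\ge0.$$

For the normalized empirical process of stationary data, for instance, $m$ is the marginal law.

This paper determines what follows from a bound $m\le\lambda$ alone. For each pair $(\Psi,\lambda)$ we give a maximal inequality that is optimal up to a universal constant, together with necessary and sufficient conditions for boundedness and tightness of all processes with $m\le\lambda$. Entropy is replaced by one convex function $H$, and the quadratic modulus by one integral $(K^2w(Z))*\nu_\tau$.

Necessity shows how much a pathwise hypothesis is needed. Suppose that $m\le\lambda$ forces boundedness for all weights $K$. Then $z\mapsto(\psi(z))_\psi$ must be essentially separably valued in $\ell^\infty(\Psi)$, which excludes even the half-lines under a continuous law. Among bracketing bounds of order $\varepsilon^{-2}(\log1/\varepsilon)^{-\alpha}$, exactly those with $\alpha>1$ guarantee tightness.

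Let us describe the closest earlier work. For independent increments, two-sided bounds are due to Bednorz and Martynek [1]. Bounds by the realized characteristics hold in spaces with a decoupling property [3, 18], which $\ell^\infty$ lacks. Sufficient conditions for the central limit theorem in terms of a marginal law were given by Zinn [20] for independent summands, and by Woyczyński [17] and Cuny [4] for martingales in special Banach spaces. Distribution-free chaining bounds for martingales appear in [2, 14]. We know of no earlier characterization for a prescribed $\lambda$ and an arbitrary countable class.

Several ideas are borrowed. The passage between martingale inequalities and uniformly convex functions, which corresponds to constant $w$, is Pisier's [12]; see [15] for its form in online learning. The weight $w$ comes from a separation argument in the spirit of Maurey's change of density [9]. The examples use binary search, as in [8, 14].

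Section 2 states the results, and the Appendix contains the proofs. For random measures we follow Section II.1 of [6].

**2. Results.** Fix a nonzero $\sigma$-finite measure $\lambda$ on $\mathcal Z$ and a countable class $\Psi$ of real measurable functions. Write $\|x\|=\|x\|_\Psi=\sup_\psi|x^\psi|$ and $\bar\psi=\sup_\psi|\psi|$. The norm of $L^2(\lambda)$ is $\|\cdot\|_2$. We distinguish two sets $\mathbb K$ of admissible weights.

*Case* I. $\mathbb K=\{-1,0,1\}$, and $\int(\psi^2\wedge|\psi|)\,d\lambda<\infty$ for each $\psi$.

*Case* II. $\mathbb K=\mathbb R$, and $\Psi\subset L^2(\lambda)$.

In Case I, $\lambda$ plays the role of a Lévy measure. Case II includes the normalizations of central limit theory.

DEFINITION 2.1. A *model* consists of objects $\mu,\nu,\tau,K,Z$ as in Section 1, on any stochastic basis, such that $K$ takes values in $\mathbb K$, vanishes after $\tau$, and makes each $(|K\psi(Z)|^2\wedge|K\psi(Z)|)*\nu$ locally integrable. It is *dominated* if $m\le\lambda$. We put $X^*=\sup_{t\le\tau}\|X_t\|$ and

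$$M(\Psi,\lambda)=\sup\{EX^*:\text{dominated models}\}.$$

The integrability requirement is automatic when $m\le\lambda$. Let $\mathcal C$ be the set of finite sums $\sum\theta_\psi\psi$ with $\sum|\theta_\psi|\le1$, taken modulo $\lambda$-null functions.

DEFINITION 2.2. A *convex pair* $(H,w)$ consists of a bounded function $H:\mathcal C\to[0,\infty)$ and a measurable function $w:\mathcal Z\to[0,\infty)$ such that, for all $f,g\in\mathcal C$ and $c\in\mathbb K$,

$$(1)\qquad H(f)+H(g)-2H\Big(\frac{f+g}2\Big)\ \ge\ c\,(f(z)-g(z))-c^2w(z)\quad\text{for }\lambda\text{-a.e. }z.$$

With $\inf\varnothing=\infty$, define

$$J(\Psi,\lambda)=\inf\Big\{\sup H+\int w\,d\lambda:\ (H,w)\text{ is a convex pair}\Big\}.$$

We write $J_{\rm I}$ or $J_{\rm II}$ when the case must be specified. In Case II, optimizing over $c$ turns the right side of (1) into $(f-g)^2/(4w)$. Thus (1) is strong midpoint convexity for the norm $\operatorname{ess\,sup}|f|/\sqrt w$. In this case $(tH,w/t)$ is also a convex pair for every $t>0$.

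For example, in Case I the pair $(0,2\bar\psi)$ expresses the bound by total variation. In Case II, let $\Psi$ have $N$ elements. Let $H(f)$ be the minimum of $\sum\theta_i\log(2N\theta_i)$ over probability vectors $\theta$ on $\pm\Psi$ with barycenter $f$. On nonnegative vectors of mass at most one, $e(\theta)=\sum\theta_i\log\theta_i$ satisfies

$$(2)\qquad e(\theta)+e(\theta')-2e\Big(\frac{\theta+\theta'}2\Big)\ge\frac14\Big(\sum|\theta_i-\theta_i'|\Big)^2,$$

because $\sum u_i^2/\theta_i\ge(\sum|u_i|)^2$. Hence $(H,\bar\psi^2)$ is a convex pair, and

$$(3)\qquad J_{\rm II}(\Psi,\lambda)\le2\|\bar\psi\|_2\sqrt{\log 2N}.$$

The first theorem shows that convex pairs always give the right order.

**THEOREM 2.3.** *The following hold in both cases.*

(i) *Let $(H,w)$ be a convex pair, consider a model with $m\ll\lambda$, and put $A=(K^2w(Z))*\nu$. Then, for every $L>0$,*

$$EX^*\le4(\sup H+EA_\tau),\qquad EX^*1_{\{A_\tau\le L\}}\le4(\sup H+L).$$

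(ii) *We have*

$$\tfrac12J(\Psi,\lambda)\le M(\Psi,\lambda)\le4J(\Psi,\lambda).$$

*The lower bound remains true if only Poisson random measures $\mu$ are allowed.*

In Case II, rescaling the pair in (i) gives

$$(4)\qquad EX^*\le8\sqrt{\sup H\cdot m(w)}\qquad\text{whenever } m(w)<\infty.$$

The same functional decides sample boundedness.

**THEOREM 2.4.** *In Case* I*, assume that $\int_{\{\bar\psi>R\}}\bar\psi\,d\lambda<\infty$ for some $R$; in Case* II*, assume nothing further. Then $X^*<\infty$ almost surely for every dominated model if and only if $J(\Psi,\lambda)<\infty$. If $J(\Psi,\lambda)=\infty$, there is a dominated model with $\mu$ Poisson, $\tau=1$ and $X^*=\infty$ almost surely.*

Tightness corresponds to continuity of $H$. Weak convergence and asymptotic tightness are understood as in [16].

**THEOREM 2.5.** *In Case* II *the following are equivalent.*

(a) *There is a convex pair with $\int w\,d\lambda<\infty$ and with $H$ uniformly continuous for $\|\cdot\|_2$.*

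(b) *$\Psi$ is totally bounded in $L^2(\lambda)$ and, uniformly over dominated models,*

$$\lim_{\delta\downarrow0}E\sup_{t\le\tau}\ \sup_{\|\psi-\phi\|_2\le\delta}|X_t^\psi-X_t^\phi|=0.$$

(c) *For every sequence of dominated models, the terminal values $X^n_{\tau^n}$ belong to $\ell^\infty(\Psi)$ almost surely and are asymptotically tight.*

Combining (b) with Theorems 1.5.4 and 1.5.6 of [16] gives the following.

**COROLLARY 2.6.** *Assume* (a)*, and let $X^n$ come from dominated models with $\tau^n=t_0$ constant. Suppose that, for each finite $\Psi'\subset\Psi$, the restrictions of $X^n$ converge weakly in $\ell^\infty([0,t_0]\times\Psi')$ to a tight limit. Then $X^n$ converges weakly in $\ell^\infty([0,t_0]\times\Psi)$ to a tight limit.*

The existence of a convex pair has a strong structural consequence.

**THEOREM 2.7.** *Consider Case* II*, and suppose that $J(\Psi,\lambda)<\infty$. Then $\bar\psi\in L^2(\lambda)$, and outside a null set the vectors $(\psi(z))_\psi$ lie in a separable subspace of $\ell^\infty(\Psi)$. If these vectors take only countably many values outside a null set, then the conditions of Theorem* 2.5 *hold.*

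We next turn to stationary data. Let $Q$ be a probability measure on a standard Borel space $\mathcal Z$. A *stationary model* is a stationary ergodic sequence $(Y_i)_{i\in\mathbb Z}$ together with a measurable function $u$ such that $Z_i=u(Y_i)$ has law $Q$. With $\mathcal F_i=\sigma(Y_l:l\le i)$, put

$$S_n^\psi=\sum_{i=1}^n\big(\psi(Z_i)-E[\psi(Z_i)\mid\mathcal F_{i-1}]\big).$$

Centering the functions does not change $S_n$.

**THEOREM 2.8.** *Let $\Psi\subset L^1(Q)$ be countable, with $\int\psi\,dQ=0$ for all $\psi$. In* (ii)–(iv)*, assume also that $\Psi\subset L^2(Q)$.*

(i) *For every $n$, with the supremum taken over stationary models,*

$$\tfrac1{32}J_{\rm I}(\Psi,nQ)\le\sup E\max_{k\le n}\|S_k\|\le4J_{\rm I}(\Psi,nQ).$$

(ii) *We have $\|S_n\|=O_P(\sqrt n)$ in every stationary model if and only if $J_{\rm II}(\Psi,Q)<\infty$.*

(iii) *The conditions of Theorem* 2.5 *hold for $\lambda=Q$ if and only if $n^{-1/2}S_n$ is asymptotically tight in $\ell^\infty(\Psi)$ for every choice of stationary models depending on $n$. In that case $n^{-1/2}S_n$ converges weakly to a tight Gaussian process in each fixed stationary model.*

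(iv) *If $\Psi$ consists of centered indicators $1_C-Q(C)$, then this central limit theorem holds in every stationary model if and only if $J_{\rm II}(\Psi,Q)<\infty$. In that case $Q$ is purely atomic on the $\sigma$-field generated by the sets $C$.*

Finally, we give two explicit thresholds. Let $N(\varepsilon)$ be the least size of a partition of $\Psi$ whose cells $\Psi'$ all satisfy $\|\sup_{\psi,\phi\in\Psi'}|\psi-\phi|\|_2\le\varepsilon$.

**PROPOSITION 2.9.** *Consider Case* II.

(i) *If $N(\varepsilon)=O(\varepsilon^{-2}(\log1/\varepsilon)^{-\alpha})$ with $\alpha>1$, then the conditions of Theorem* 2.5 *hold. For $\alpha=1$, there are a probability measure $\lambda$ and a class of indicators that satisfy this bound and have $J(\Psi,\lambda)=\infty$.*

(ii) *Let $\Psi=\{1_{(-\infty,x]}:x\in\mathbb Q\}$, and let $Q$ be a law on $\mathbb R$. If the central limit theorem for $S_n$ holds in every stationary model, then $Q$ is discrete and has finite Shannon entropy. The converse holds for laws on $\{1,2,\dots\}$ with nonincreasing masses.*

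For comparison, chaining with second moments alone [13] requires $\int_0\sqrt{N(\varepsilon)}\,d\varepsilon<\infty$, which in (i) means $\alpha>2$.

REMARK. Our conditions are necessary for conclusions about all dominated models. A particular model can behave better, so the results of [10, 11] are not contained in ours. For general real-valued classes, the necessity in Theorem 2.8(iii) uses models that vary with $n$; we do not claim it for fixed models.

## APPENDIX: PROOFS

PROOF OF THEOREM 2.3(i). By monotone convergence we may restrict $X$ to finitely many indices $\psi_1,\dots,\psi_d$. Put $a=\sup H$ and $\boldsymbol\psi=(\psi_1,\dots,\psi_d)$, and define

$$U(x)=\sup\Big\{\theta\cdot x-H(\theta\cdot\boldsymbol\psi):\theta\in\mathbb Q^d,\ \sum|\theta_i|\le1\Big\},\qquad x\in\mathbb R^d.$$

This function is convex and 1-Lipschitz for $\|\cdot\|$, and $\|x\|-a\le U(x)\le\|x\|$. Apply (1) to the countably many pairs $\theta\cdot\boldsymbol\psi$, $\theta'\cdot\boldsymbol\psi$, and use $(\theta+\theta')/2$ in the definition of $U(x)$. For $z$ outside one null set, all $c\in\mathbb K$ and all $x$, we obtain

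$$(5)\qquad U(x+y)+U(x-y)-2U(x)\le b,\qquad y=c\boldsymbol\psi(z),\quad b=c^2w(z).$$

Since $m\ll\lambda$, the null set can be ignored under both $\mu$ and $\nu$.

Summing (5) along multiples of $y$ gives $U(ky)+U(-ky)-2U(0)\le k^2b$. Hence $\|y\|\le a/k+kb/2$ for every integer $k\ge1$, and so

$$(6)\qquad\|y\|\le\sqrt{2ab}+b/2.$$

Mollification preserves convexity, the Lipschitz bound and (5), and changes $U$ uniformly as little as we wish. We may therefore take $U$ smooth.

The remainder $\rho(x,y)=U(x+y)-U(x)-\nabla U(x)\cdot y$ is nonnegative, convex in $y$ and zero at $y=0$. By (5), $\rho(x,\pm c\boldsymbol\psi(z))\le c^2w(z)$. Put $W=K\boldsymbol\psi(Z)$ and $B=K^2w(Z)$. We have

$$\Delta X_t=\int W\,\mu(\{t\}\times dx)-\int W\,\nu(\{t\}\times dx),$$

and both measures have mass at most one. Jensen's inequality gives

$$\sum_{s\le t}\rho(X_{s-}/2,\Delta X_s/2)\le\tfrac12B*(\mu+\nu)_t.$$

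Itô's formula for $U(X/2)$ now yields

$$\|X_t\|\le2a+V*(\mu-\nu)_t+B*(\mu+\nu)_t,\qquad V=\nabla U(X_-/2)\cdot W.$$

By (6), $V=V'+V''$ with predictable $V',V''$ such that $|V'|\le\sqrt{2aB}$ and $|V''|\le B/2$. Let $l=EA_\tau$, which we may assume finite. Use Doob's inequality for $V'$ and total variation for $V''$. Then

$$EX^*\le2a+2\sqrt{2al}+l+2l\le4(a+l).$$

For the second inequality, replace $K$ by the predictable function $K1_{\{A\le L\}}$. The new process $A$ is bounded by $L$, and $X$ is unchanged on $\{A_\tau\le L\}$. $\square$

The lower bounds use *simple martingales*

$$\xi^\psi=\sum_{k=1}^N\varepsilon_kc_k\psi(z_k).$$

Here the $\varepsilon_k$ are independent fair signs. The pair $(c_k,z_k)\in\mathbb K\times\mathcal Z$ is a measurable function of $\varepsilon_1,\dots,\varepsilon_{k-1}$ and of a random element $\Theta$ independent of the signs. Put $m_\xi=E\sum c_k^2\delta_{z_k}$, call $\xi$ dominated if $m_\xi\le\lambda$, and let $M_0(\Psi)$ be the supremum of $E\|\xi\|$ over dominated $\xi$.

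Every dominated simple martingale is the terminal value of a dominated model. Let $\mu$ be Poisson on $[0,1)\times\{-1,1\}$, with rate $(1-t)^{-1}$ and fair marks $\varepsilon_k$, and let $\Theta$ be known at time zero. On the interval $(T_{k-1},T_k]$ between consecutive jumps, put $K(t,x)=xc_k$ and $Z=z_k$. The compensator of this interval has conditional mean mass one, so $m=m_\xi$. The same construction accommodates infinitely many steps.

PROOF OF THEOREM 2.3(ii). The upper bound follows from (i). It remains to prove $J\le2M_0$, and we may assume $M_0<\infty$.

*Step* 1: *the weight.* For $0\le h\in L^\infty(\lambda)$, put

$$\Phi(h)=\sup\{E\|\xi\|:m_\xi\le h\lambda\}.$$

Choosing between two simple martingales by an independent coin shows that $\Phi$ is concave. It is increasing, with $\Phi(0)=0$ and $\Phi(1)=M_0$. Hence it is bounded near the interior point $1$ and has a supergradient $\ell\in L^\infty(\lambda)^*$ there:

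$$\Phi(h)\le a+\ell(h),\qquad a=M_0-\ell(1).$$

Since $\Phi\ge0$ on a cone, $a\ge0$ and $\ell$ is positive.

By the Yosida–Hewitt decomposition [19], $\ell(h)=\int hw\,d\lambda+\ell_s(h)$, where $w\ge0$, $\ell_s\ge0$, and $\ell_s(1_{A_j})=0$ for some sets $A_j\uparrow\mathcal Z$. In particular $a+\int w\,d\lambda\le M_0$.

Suppose that $m_\xi$ has a bounded density. Replace $c_k$ by $c_k1_{A_j}(z_k)$, let $j\to\infty$ and apply Fatou's lemma. This gives

$$(7)\qquad E\|\xi\|\le a+m_\xi(w).$$

*Step* 2: *removal of null sets.* Take a probability measure equivalent to $\lambda$ with bounded density, and an i.i.d. sample $\zeta_1,\zeta_2,\dots$ from it. A *scheme* specifies a length $N$, rational weights $c_k\in\mathbb K$ and indices $i_k$, the last two as functions of $\varepsilon_1,\dots,\varepsilon_{k-1}$. For each scheme, almost every sample satisfies

$$(8)\qquad E_\varepsilon\sup_\psi\Big|\sum_k\varepsilon_kc_k\psi(\zeta_{i_k})\Big|\le a+E_\varepsilon\sum_kc_k^2w(\zeta_{i_k}).$$

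Otherwise, take for $\Theta$ the sample conditioned on the failure of (8). The resulting $m_\xi$ has a bounded density, contradicting (7).

There are countably many schemes, so we can fix a sample satisfying (8) for all of them. Since $\Psi$ is countable, we can also require that the vectors $((\psi(\zeta_i))_\psi,w(\zeta_i))$ form a dense subset of the support of their law in the product space $\mathbb R^\Psi\times\mathbb R$. Then, for $h\in\mathcal C$, the values $h(\zeta_i)$ do not depend on how $h$ is written as a finite sum. Moreover,

$$q(h):=\sup_{i,\ c\in\mathbb K}\big(c\,h(\zeta_i)-c^2w(\zeta_i)\big)\ge c\,h(z)-c^2w(z)$$

for every $c\in\mathbb K$ and almost every $z$.

*Step* 3: *the convex function.* Consider a $\mathcal C$-valued martingale $f_k=f_{k-1}+\varepsilon_kh_k$, $k\le N$, where $h_k$ is a function of the earlier signs. For any scheme, the left side of (8) is at least

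$$E_\varepsilon\sum_k\varepsilon_kc_kf_N(\zeta_{i_k})=E_\varepsilon\sum_kc_kh_k(\zeta_{i_k}).$$

Optimizing each $(c_k,i_k)$ shows that $E\sum_kq(h_k)\le a$.

Let $G(f)\in[0,a]$ be the supremum of $E\sum_kq(h_k)$ over such martingales with $f_0=f$. From $(f+g)/2$, one may move to $f$ or $g$ and then continue arbitrarily. Therefore

$$G\Big(\frac{f+g}2\Big)\ge\frac{G(f)+G(g)}2+q\Big(\frac{f-g}2\Big).$$

Thus $(a-G,2w)$ is a convex pair, and $J\le a+2\int w\,d\lambda\le2M_0$. $\square$

**LEMMA A.1.** *In Case* II*, if $M_0(\Psi)>3a>0$, then some dominated simple martingale satisfies $P(\|\xi\|>a)\ge1/4$.*

PROOF. Suppose not. Let $\xi$ be dominated, let $p=P(\|\xi\|>t)>0$, and put $r=\lceil1/p\rceil\le2/p$. Add $r$ independent copies of $\xi$ with independent signs, and divide by $\sqrt r$. The result $\xi'$ is dominated. Lévy's inequality [7] gives

$$P(\|\xi'\|>t/\sqrt r)\ge\tfrac12\big(1-(1-p)^r\big)>\tfrac14.$$

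So $t/\sqrt r<a$, and hence $p<2a^2/t^2$. Integration gives $E\|\xi\|\le2\sqrt2\,a$, a contradiction. $\square$

PROOF OF THEOREM 2.4. Sufficiency follows from Theorem 2.3. Suppose that $J=\infty$, so that $M_0=\infty$. It is enough to find simple martingales $\xi_j$ with

$$m_{\xi_j}\le2^{-j}\lambda,\qquad P(\|\xi_j\|>j)\ge1/4.$$

Indeed, run independent versions of them successively in the Poisson model above. The model is dominated and $2X^*\ge\|\xi_j\|$ for all $j$, so the Borel–Cantelli lemma applies. In Case II, the $\xi_j$ come from Lemma A.1 and scaling.

In Case I, the steps with $\bar\psi(z_k)>R$ contribute a bounded amount to $E\|\xi\|$. Thus there are dominated $\xi$ with steps of norm at most $R$ and with $E\|\xi\|$ arbitrarily large. Put $\sigma_0=0$, and let $\sigma_{l+1}$ be the first time at which the increment since $\sigma_l$ has norm greater than $j$. With $b=\sum_{l\ge1}P(\sigma_l<\infty)$, we have $E\|\xi\|\le(j+R)(b+1)$. So we can arrange $b\ge2^j$.

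Choose $l\ge0$ with probability $P(\sigma_l<\infty)/(b+1)$. Sample the history up to $\sigma_l$ conditionally on $\sigma_l<\infty$, and include it in $\Theta$. Let $\xi_j$ be the increment from $\sigma_l$ to $\sigma_{l+1}\wedge N$. Then $m_{\xi_j}=m_\xi/(b+1)$ and $P(\|\xi_j\|>j)=b/(b+1)$. $\square$

In Case II we may assume that $\lambda$ is a probability measure. For a positive probability density $\varrho$, the replacement of $(\lambda,\psi,K,w)$ by $(\varrho\lambda,\psi/\sqrt\varrho,K\sqrt{\varrho(Z)},w/\varrho)$ preserves the processes, domination and convex pairs. We make this assumption in the next two proofs, and write

$$\Psi_\delta=\{(\psi-\phi)/2:\ \psi,\phi\in\Psi,\ \|\psi-\phi\|_2\le\delta\}.$$

PROOF OF THEOREM 2.5. (a) $\Rightarrow$ (b). For an i.i.d. sample $(\zeta_i)$ from $\lambda$, the sums $n^{-1/2}\sum_{i\le n}\varepsilon_i\psi(\zeta_i)$ are dominated. By Theorem 2.3 and the finite-dimensional central limit theorem, the isonormal Gaussian process on $\Psi$ has finite expected supremum. Sudakov's minoration [7] gives total boundedness.

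The absolutely convex hull of $\Psi_\delta$ lies in $\{f\in\mathcal C:\|f\|_2\le\delta\}$, on which the oscillation of $H$ tends to zero with $\delta$. Restrict $H$ to that hull, subtract its infimum and apply (4).

(b) $\Rightarrow$ (c). Each coordinate is bounded in $L^2$, so this follows from Theorem 1.5.6 of [16].

(c) $\Rightarrow$ (a). We first show that an asymptotically tight sequence of dominated terminal values satisfies

$$(9)\qquad\lim_{\delta\downarrow0}\limsup_nP\big(\|X^n_{\tau^n}\|_{\Psi_\delta}>\eta\big)=0\qquad\text{for all }\eta>0.$$

Given $\epsilon>0$, Theorem 1.5.6 of [16] provides a finite partition of $\Psi$ such that, for large $n$, all oscillations within cells are at most $\epsilon$ with probability at least $1-\epsilon$. For each two cells at $L^2$-distance zero, choose one element from each. By Chebyshev's inequality, they can be chosen so close that all the corresponding increments are at most $\epsilon$ with probability at least $1-\epsilon$, for every $n$. If $\delta$ is less than every positive distance between cells, then $\|X^n_{\tau^n}\|_{\Psi_\delta}\le3\epsilon$ on these two events. This proves (9).

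Lemma A.1, applied to $\Psi$ and to $\Psi_{1/n}$, now gives

$$(10)\qquad M_0(\Psi)<\infty,\qquad\lim_{\delta\downarrow0}M_0(\Psi_\delta)=0.$$

The rest of the proof uses only (10). As above, $\Psi$ is totally bounded.

Let $T_1,T_2,\dots$ be the conditional expectations for increasing finite partitions of $\mathcal Z$ that generate $\sigma(\Psi)$. For any countable class $\Psi'\subset L^2(\lambda)$ we have $M_0(T_j\Psi')\le M_0(\Psi')$. To see this, replace each $z_k$ by a fresh draw from $\lambda$ conditioned on the cell of $z_k$. Domination is preserved, and Jensen's inequality applies. If $F$ is a finite $\delta$-net of $\Psi$, it follows that

$$M_0((I-T_j)\Psi)\le\sum_{\psi\in F}\|\psi-T_j\psi\|_2+4M_0(\Psi_\delta).$$

Hence $M_0((I-T_j)\Psi)\to0$. Pass to a subsequence along which these numbers are summable, and put $T_0=0$ and $D_j=T_{j+1}-T_j$.

Since $J\le2M_0$, there are convex pairs $(H_j,w_j)$ for the classes $2D_j\Psi$ with $\sum_j(\sup H_j+\int w_j\,d\lambda)<\infty$. Define

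$$H(f)=\sum_{j\ge0}H_j(D_jf),\qquad w=\sum_{j\ge0}w_j.$$

For $f\in\mathcal C$ we have $f=\sum_jD_jf$ almost everywhere. Adding the inequalities (1) shows that $(H,w)$ is a convex pair.

Each $H_j$ is bounded and midpoint convex on the bounded, symmetric, finite-dimensional convex set $2D_j\mathcal C$. It is therefore continuous on the relative interior, which contains the compact closure of $D_j\mathcal C$. So each $H_j\circ D_j$ is uniformly continuous on $\mathcal C$, and so is their uniformly convergent sum. $\square$

PROOF OF THEOREM 2.7. Take a convex pair with $w$ positive and integrable, and put $a=\sup H$. Using $f=\psi$ and $g=-\psi$ in (1) gives $\bar\psi^2\le2aw$ almost everywhere. Let $\mathcal K$ be the support of the law of $(\psi/\sqrt w)_\psi$ in the product space $\mathbb R^\Psi$. It is bounded and weakly closed in $\ell^\infty(\Psi)$.

Grothendieck's criterion [5] states that a bounded subset of $\ell^\infty(\Psi)$ is relatively weakly compact if

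$$\lim_i\lim_jy_i^{\psi_j}=\lim_j\lim_iy_i^{\psi_j}$$

for all sequences $(y_i)$ in the set and $(\psi_j)$ in $\Psi$ for which both sides exist. Suppose that this fails for $\mathcal K$. After passing to subsequences, there are $\theta>0$ and a fixed sign such that $\pm(y_i^{\psi_j}-y_i^{\psi_l})\ge\theta$ whenever $j\le i<l$.

If $f$ and $g$ are averages of the $\psi_j$ over two adjacent blocks, then $\operatorname{ess\,sup}|f-g|/\sqrt w\ge\theta$. So the left side of (1) is at least $\theta^2/4$. Applying this to all dyadic blocks of $\{1,\dots,2^n\}$ gives $a\ge n\theta^2/8$ for every $n$, which is impossible.

Thus $\mathcal K$ is weakly compact, and its weak topology coincides with the metrizable product topology. It is weakly separable, so its closed span is norm separable.

For the last assertion, let $A_1,A_2,\dots$ be disjoint sets of positive measure, covering almost all of $\mathcal Z$, on each of which every $\psi$ is constant. Put $B_r=\bigcup_{l>r}A_l$. Split $K$ according to the position of $Z$. Doob's inequality on $A_1,\dots,A_r$ and (4) on $B_r$ bound the expectation in (b) by

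$$2r\delta+16\Big(a\int_{B_r}w\,d\lambda\Big)^{1/2}.$$

Let $\delta\downarrow0$ and then $r\to\infty$. Total boundedness follows from $J<\infty$ as before. $\square$

PROOF OF THEOREM 2.8. Take $\mu=\sum_{i\le n}\delta_{(i,Z_i)}$, and let $Z$ be the mark. The weights $K=1$ and $K=n^{-1/2}$ give mean intensities $nQ$ and $Q$. The upper bound in (i) and the direct assertions of (ii) and (iii) follow from Theorems 2.3 and 2.5, together with the central limit theorem for real stationary ergodic martingale differences.

*A stationary construction.* A *run* is a sequence of steps $(z_i,\varepsilon_i)$ of finite random length. The point $z_i$ and the decision to continue depend on earlier steps and auxiliary randomness, and $\varepsilon_i$ is a fresh fair sign. The *sum* of the run is $(\sum_i\varepsilon_i\psi(z_i))_\psi$.

Suppose that its occupation measure $m'=E\sum_i\delta_{z_i}$ is at most $rQ$, where $r$ is an integer. The measure $2rQ-m'$ has mass in $[r,2r]$. Append a random number of filler steps, between $r$ and $2r$ and with this mass as its mean. Their points are drawn independently from the law proportional to $2rQ-m'$, and their signs are fresh. The resulting *cycle* has occupation measure $2rQ$.

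Concatenate i.i.d. cycles and take the stationary version $(z_i,\varepsilon_i)_{i\in\mathbb Z}$ of this regenerative process. It is ergodic, and $z_i$ has law $Q$. The history of the current cycle is a Markov chain driven by fresh signs, so $\varepsilon_i$ remains independent of $z_i$ and the earlier steps.

Let $(\zeta_i)$ be an independent i.i.d. sequence with law $Q$, and put $Y_i=(z_i,z_{i+1},\varepsilon_i,\zeta_i)$. Let $Z_i=z_i$ if $\varepsilon_i=1$, and $Z_i=\zeta_i$ otherwise. This is a stationary model, and

$$(11)\qquad S_n=\tfrac12R_n+I_n,\qquad R_n^\psi=\sum_{i=1}^n\varepsilon_i\psi(z_i),\quad I_n^\psi=\sum_{i=1}^n1_{\{\varepsilon_i=-1\}}\psi(\zeta_i).$$

Here $I_n$ is an i.i.d. sum with an independent binomial number of terms.

(i) Denote the supremum by $V_n$. A Case I simple martingale with $m_\xi\le nQ$ is a run, after zero weights are skipped and the other weights are absorbed into the signs. Use $r=n$.

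A block of $n$ consecutive times meets at most one run. The part of the run inside the block has a sum of norm at most twice the largest norm of a partial sum of the block. The mean cycle length is $2n$. Summing over blocks, and using the law of large numbers for cycles and Fatou's lemma, we get

$$\frac{E\|\xi\|}{2n}\le\frac2n\,E\max_{k\le n}\|R_k\|.$$

The i.i.d. model gives $E\max_{k\le n}\|I_k\|\le V_n$. By (11), $E\|\xi\|\le16V_n$. Now use $J\le2M_0$.

(ii) and (iii). Suppose that we are given $Q$-dominated Case II simple martingales $\xi_j$, classes $\Psi^j$ and levels $a_j$ with $P(\|\xi_j\|_{\Psi^j}>a_j)\ge1/4$. Let $p_j>0$ satisfy $\sum p_j\le1$. We claim that one stationary construction and arbitrarily large integers $n_j$ satisfy

$$(12)\qquad P\big(\|R_{n_j}\|_{\Psi^j}>a_j\sqrt{p_jn_j}/15\big)\ge0.04\qquad\text{for all }j.$$

Round the weights of $\xi_j$ toward zero to multiples $c_k'$ of $1/L_j$. By lower semicontinuity, for all large $L_j$ the rounded martingale has norm greater than $a_j$ with probability at least $1/5$.

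Replace its $k$th step by repeated steps at $z_k$, continued until their signs sum to $\pm L_j|c_k'|$. Define the original $k$th sign so that this exit value is that sign times $L_jc_k'$. If $c_k'=0$, draw the sign without making a step. The mean duration is $(L_jc_k')^2$. We obtain a run with occupation measure at most $L_j^2Q$, whose sum has norm greater than $L_ja_j$ with probability at least $1/5$. We let the rules of the run read all signs after multiplication by one auxiliary fair sign. Then reversing all the signs of the run preserves its law.

Perform the $j$th run with probability $q_j=p_j/L_j^2$, and the empty run with the remaining probability. The occupation measure is at most $Q$, so we can use $r=1$.

With probability at least $1/2$, time zero is a filler step, and then a new cycle starts by time two. Consider the next $k_j=\lceil1/q_j\rceil$ cycles. With probability at least $1-e^{-1/5}>0.18$, one of them contains a run whose sum has norm greater than $L_ja_j$. With probability at least $0.98$, their total length is at most $100k_j$. Hence, with probability at least $0.08$, such a run lies in $[1,n_j]$, where $n_j=101k_j$.

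Reverse the signs of the first such run. At least one of the two resulting values of $R_{n_j}$ has norm greater than $L_ja_j$. Since $n_j\le202L_j^2/p_j$, this proves (12).

If $J_{\rm II}=\infty$, Lemma A.1 allows $\Psi^j=\Psi$, $a_j=2^j$ and $p_j=2^{-j}$. By (11) and (12), the bound $O_P(\sqrt n)$ fails either in the i.i.d. model or in the constructed model. This proves (ii).

Now assume the tightness in (iii). Then $M_0(\Psi)<\infty$ by (ii). If (10) failed, Lemma A.1 would allow $\Psi^j=\Psi_{1/j}$ and a constant level $a_j=a>0$. Apply (12) to each $j$ separately, with $p_j=1$ and $n_j$ increasing. By (11), this contradicts (9), either for these models or for the i.i.d. model. So (10) holds, and (a) follows.

(iv) The central limit theorem implies $J_{\rm II}<\infty$ by (ii). Conversely, distinct vectors $(\psi(z))_\psi$ are at distance one, so a separable set contains only countably many of them. Theorem 2.7 and (iii) give both remaining assertions. $\square$

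PROOF OF PROPOSITION 2.9. (i) Take optimal partitions at the scales $\varepsilon=2^{-2^k}$, with $N_k$ cells. Let $\pi_k\psi$ be a fixed representative of the cell of $\psi$, and let $F_k(z)$ be the largest oscillation of $\psi\mapsto\psi(z)$ within a cell. Then

$$\|F_k\|_2\le2^{-2^k}\sqrt{N_k}=O(2^{-\alpha k/2}).$$

The class $\{\pi_{k+1}\psi-\pi_k\psi\}$ has at most $N_kN_{k+1}$ elements and envelope at most $F_k+F_{k+1}$. By (3), its functional $J$ is $O(2^{(1-\alpha)k/2})$, which is summable. Theorem 2.3 gives $E\sup_\psi|X^\psi_\tau-X_\tau^{\pi_k\psi}|\to0$ uniformly over dominated models. Condition (c) follows from Theorem 1.5.6 of [16].

For $\alpha=1$, let $\lambda$ spread mass $1/(j(j+1))$ uniformly over the odd multiples of $2^{-j}$ in $(0,1)$, for each $j\ge1$. Let $\Psi=\{1_{(-\infty,x]}:x\in\mathbb Q\cap[0,1)\}$. Each open dyadic interval of length $2^{-j}$ has measure $2^{-j}/(j+1)$. Hence $N(\varepsilon)=O(\varepsilon^{-2}/\log(1/\varepsilon))$.

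Put $z_1=1/2$, $z_{k+1}=z_k+\varepsilon_k2^{-k-1}$ and $c_k=(k(k+1))^{-1/2}$. This simple martingale is dominated. Also, $z_k\le z_{N+1}$ exactly when $\varepsilon_k=1$. Therefore $E\|\xi\|\ge\frac12\sum_{k\le N}c_k\to\infty$.

(ii) Centering changes $M$ by at most two. By Theorem 2.8(iv), the central limit theorem is thus equivalent to $J(\Psi,Q)<\infty$, and it forces $Q$ to be discrete.

Let $(H,w)$ be a convex pair with $w$ integrable. Let $G_i$ be the set of atoms with mass in $(2^{-i-1},2^{-i}]$, and let $n_i=|G_i|$. When $n_i\ge4$, put $D=\lfloor\log_2n_i\rfloor-1$. Choose uniformly a window of $2^D-1$ consecutive elements of $G_i$. Perform in it a binary search of depth $D$ with unit weights, as above.

Then $E\|\xi\|\ge D/2$, and each step visits a given atom with probability at most $2/n_i$. By (4), $\sum_{z\in G_i}w(z)\ge c\,n_iD$, with $c>0$ independent of $i$. Consequently $\sum_i2^{-i}n_i\log n_i<\infty$. The groups with $n_i>2^{i/2}$ therefore have finite total entropy. The other groups contribute at most $\sum_i(i+1)2^{-i/2}$.

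Conversely, let the masses $p_1\ge p_2\ge\cdots$ have finite entropy, and put

$$B_j=\{k:2^{2^j}\le k+1<2^{2^{j+1}}\},\qquad j\ge0.$$

Since $p_k\le1/k$, we have $\sum_j2^jQ(B_j)<\infty$. On the positive integers, every half-line is a union of whole blocks and of an initial segment of one block. The whole blocks contribute at most $2\sum_j\sqrt{Q(B_j)}<\infty$ to $M$.

Let $\Psi^j$ consist of the indicators of initial segments of $B_j$ and their negatives. For the class $\bigcup_j\Psi^j$, define

$$H(f)=1+\inf\sum_j2^{-j}\sum_{\phi\in\Psi^j}\theta_\phi\log(|\Psi^j|\theta_\phi).$$

The infimum is over finitely supported $\theta\ge0$ with $\sum\theta_\phi\le1$ and $\sum\theta_\phi\phi=f$. The $j$th inner sum lies between $-1/e$ and $\log|\Psi^j|\sum_{\phi\in\Psi^j}\theta_\phi$. So $H$ is nonnegative and bounded. By (2), $H$ and $w=\sum_j2^j1_{B_j}$ form a convex pair, and $w$ is integrable. Hence $M(\Psi,Q)<\infty$, and Theorem 2.3(ii) gives $J(\Psi,Q)<\infty$. $\square$
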